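\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title[A short proof of a consensus theorem]
{A short proof of the Lu--Atay--Jost consensus theorem for networks with
stochastically switching topologies and bounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider averaging algorithms with bounded delays whose weights form an
adapted process. A theorem of Lu, Atay and Jost gives almost sure consensus
when the instantaneous self-weights are bounded away from zero and, on every
time window of a fixed length, the links whose conditional expected weight
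reaches a fixed positive level contain a spanning tree. We prove this theorem
in about a page, with an explicit exponential rate in mean, using only the
basic properties of conditional expectation. The proof counts the agents near
the two extreme values, with a threshold for nearness that depends on the
realized weights. For delayed self-links we deduce synchronization to a
periodic trajectory, under an arithmetic condition on the delays and strong
connectivity in each residue class of time. An example shows that strong
connectivity without regard to residue classes is not enough.
\end{abstract}

\maketitle

\section{Introduction}

Repeated averaging is a basic way for a group of agents to agree on a number.
It is used in distributed computation \cite{BT}, in models of opinion
formation \cite{DeG}, and in the coordination of moving agents
\cite{BHOT,Mor}. For $m$ agents with state vector $x^t\in\mathbb R^m$, the
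simplest such algorithm is $x^{t+1}=Gx^t$ with a stochastic matrix $G$.

If links fail at random and messages arrive late, the algorithm takes the form
\begin{equation}\label{sys}
x_i^{t+1}=\sum_{\tau=0}^{\tau_M}\sum_{j=1}^m G^\tau_{ij}(t)\,x_j^{t-\tau},
\qquad i=1,\dots,m,\quad t\ge0,
\end{equation}
with initial data $x^{-\tau_M},\dots,x^0$. Here $\tau_M$ bounds the delays,
and $G^\tau_{ij}(t)$ is the random weight that agent $i$ gives to the value
held by agent $j$ at time $t-\tau$. A term with $j=i$ is a \emph{self-link};
it is \emph{instantaneous} for $\tau=0$ and \emph{delayed} for $\tau>0$. The
weights are only assumed to be adapted to a filtration. Lu, Atay and Jost
\cite{LAJ}, who write them as $G^\tau_{ij}(\sigma^t)$ for an adapted process
$\sigma^t$, gave a criterion for almost sure consensus in terms of their
conditional expectations \cite[Theorem 3.2]{LAJ}. Our purpose is to give a
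short proof of that theorem.

\textbf{Related work.}
For deterministic networks, Moreau \cite{Mor} proved consensus by counting
the agents at extreme positions: given two disjoint nonempty sets of agents,
a spanning tree has a link into at least one of them. Angeli and Bliman
\cite{AB} extended his result to bounded delays. Charron-Bost, F\"ugger and
Nowak \cite{CFN} showed, in a related vein, that any two vertices have a
common in-neighbor in a product of $m-1$ rooted graphs with self-loops. The
use of the largest and smallest values over a delay window is classical
\cite{BT,BHOT}.

Adapted weights without delays were treated by Liu, Lu and Chen \cite{LLC}.
The proof in \cite{LAJ} rewrites (\ref{sys}) in dimension $m(\tau_M+1)$ and
estimates blocks of the resulting matrix products. It then invokes results
on indecomposable aperiodic matrices and scrambling matrices, a lemma of
\cite{LLC} that passes from expectations to probabilities, and the
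conditional Borel--Cantelli lemma. One of its intermediate statements is too
general; see Example~\ref{ex:noself}. Liu, Lu, Jiao and Chen
\cite[Theorem 6]{LLJC} later proved a theorem of the same form, also by way
of enlarged matrices, scrambling products and conditional probabilities.

Two more direct arguments are known for systems without delays. Shi, Anderson
and Johansson \cite[Proposition 1]{SAJ} work with the states themselves. They
assume that link weights are bounded below and that spanning trees occur with
probability bounded below, and they look for a recurring root among $(m-1)^2$
windows. Aghajan and Touri \cite[Lemmas 3 and 5]{AT} obtain exponential decay
in mean from a hypothesis on conditional expectations. They bound from below
the probability that a tree of heavy links is assembled over $m^2$ windows,
and then apply a deterministic mixing lemma and Hajnal's inequality.

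\textbf{Statement of contributions.}
These stochastic proofs share a plan: find an event on which the network
mixes well, prove contraction on that event, and show that it occurs often
enough. We do without such an event. We run Moreau's count on the agents
within a distance $\eps$ of an extreme value, and after each window we
multiply $\eps$ by a factor proportional to the weight that the best
available link actually received. The count then drops on \emph{every} sample
path. Since the new threshold is linear in that weight, the hypothesis on
conditional expectations applies to it as it stands.

This proves \cite[Theorem 3.2]{LAJ} under its original hypotheses and adds an
explicit rate (Theorem~\ref{main}). The proof needs no enlarged state space,
no matrix products, no estimate of a probability and no earlier consensus
theorem. The counting comes from \cite{Mor}, and the final passage from decay
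in mean to almost sure convergence is standard (see \cite{SAJ}). The random
threshold is the ingredient that we have not seen in earlier work.

As a by-product, the case of delayed self-links reduces to Theorem~\ref{main}
by relabeling the states (Theorem~\ref{periodic}). There we assume more
connectivity than \cite[Theorem 3.4]{LAJ} does, because that statement fails
without an additional assumption (Example~\ref{ex:phase}). Its consequences
for i.i.d.\ and uniformly ergodic Markovian switching remain valid.

Sec.~2 fixes notation, Sec.~3 states the results, and Sec.~4 specializes them
to i.i.d.\ and Markovian switching. The theorems are proved in Sec.~5, and
Sec.~6 concludes. The proof of Theorem~\ref{main} depends only on Sec.~2.

\section{Preliminaries}

We write $\mathbb N$ for the positive integers, $\mathbb Z_q$ for the integers
modulo $q$, and $\mathbf 1$ for the vector of ones.

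\subsection{Probability theory}
Fix a probability space with a filtration $\{\F^t\}_{t\ge0}$. Conditional
expectations of matrices are taken entrywise. We use the linearity and
monotonicity of conditional expectation, the tower property, and the fact
that a bounded $\F^n$-measurable factor can be taken out of
$\E\{\,\cdot\mid\F^n\}$.

\subsection{Stochastic matrices and graphs}
A nonnegative square matrix is \emph{stochastic} if each row sums to one. The
following condition is assumed throughout.

\smallskip
\noindent$\mathbf A$: Each $G^\tau(t)$ is nonnegative and $\F^t$-measurable,
and $G(t)=\sum_{\tau=0}^{\tau_M}G^\tau(t)$ is stochastic.
\smallskip

For $\delta>0$, the \emph{$\delta$-graph} of a matrix $C$ has a link from $j$
to $i$ whenever $C_{ij}\ge\delta$. A vertex is a \emph{root} if directed
paths lead from it to all other vertices. A graph \emph{has a spanning tree}
if it has a root, and is \emph{strongly connected} if all its vertices are
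roots. A pair $(i,j)$ \emph{enters} a set $S$ if $i\in S$ and $j\notin S$.

\subsection{Consensus and synchronization}

\begin{definition}
System (\ref{sys}) \emph{reaches consensus} if, almost surely, for all
initial data there is $\alpha\in\mathbb R$ with $x^t\to\alpha\mathbf 1$. It
\emph{synchronizes to a $P$-periodic trajectory} if, almost surely, for all
initial data there is a real sequence with $\alpha_{t+P}=\alpha_t$ and
$x^t-\alpha_t\mathbf 1\to0$.
\end{definition}

The exceptional null set does not depend on the initial data, so the random
initial data of \cite{LAJ} are covered. By linearity, it suffices to check
the definition on a finite basis of deterministic initial data.

Let $J(t)$ be the smallest closed interval that contains all $x_i^{t-\tau}$
with $1\le i\le m$ and $0\le\tau\le\tau_M$, and let $D(t)$ be its length.
Each $x_i^{t+1}$ is a convex combination of these numbers, so
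$J(t+1)\subseteq J(t)$. Thus $D(t)$ is nonincreasing, and if $D(t)\to0$, all
agents converge to the single point of $\bigcap_tJ(t)$.

\section{Main results}

\subsection{Consensus with instantaneous self-links}
The first assertion below is \cite[Theorem 3.2]{LAJ}.

\begin{theorem}\label{main}
Assume $\mathbf A$. Let $\mu,\delta>0$ and $L\in\mathbb N$ be such that
$G^0_{ii}(t)\ge\mu$ for all $i,t$ and, for every $n\in\mathbb N$, the
$\delta$-graph of
\begin{equation}\label{hyp}
\E\Big\{\sum_{k=n+1}^{n+L}G(k)\Bigm|\F^n\Big\}
\end{equation}
almost surely has a spanning tree. Then (\ref{sys}) reaches consensus.
Moreover, with $T=\tau_M+L+1$ and
$\kappa=\frac12\mu^{mT}(\delta/L)^{m-1}$, every solution with deterministic
initial data satisfies
\begin{equation}\label{rate}
\E D(s+mT)\le(1-\kappa)\,\E D(s),\qquad s\in\mathbb N.
\end{equation}
\end{theorem}

The proof is in Sec.~5.1. The tree and its root may depend on $n$ and on the
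sample point, and no lower bound is placed on the nonzero weights between
distinct agents.

\subsection{Synchronization with delayed self-links}
Fix $\tau_0\in\{0,\dots,\tau_M\}$ and put $q=\tau_0+1$. Congruences are
modulo $q$ unless stated otherwise. Let
$H^d(t)=\sum_{\tau:\,\tau+1\equiv d}G^\tau(t)$. Consider the following
conditions, for some $\mu,\delta>0$, $L\in\mathbb N$ and integers
$d_1,\dots,d_K$, where $P=\gcd(q,d_1,\dots,d_K)$.

\begin{itemize}
\item[$\mathbf B.1$] $G^{\tau_0}_{ii}(t)\ge\mu$ for all $i,t$.
\item[$\mathbf B.2$] $G^\tau(t)=0$ unless $P$ divides $\tau+1$. For all
$n\in\mathbb N$ and $1\le k\le K$, the matrix $\E\{H^{d_k}(n+1)\mid\F^n\}$
almost surely has an entry that is at least $\delta$.
\item[$\mathbf B.3$] For all $n\in\mathbb N$ and $r\in\mathbb Z_q$, the
$\delta$-graph of
\[
\E\Big\{\sum_{n<t\le n+L,\ t+1\equiv r}H^0(t)\Bigm|\F^n\Big\}
\]
is almost surely strongly connected.
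\end{itemize}

\begin{theorem}\label{periodic}
Under $\mathbf A$ and $\mathbf B.1$--$\mathbf B.3$, system (\ref{sys})
synchronizes to a $P$-periodic trajectory. For $P=1$ this means consensus.
\end{theorem}

The proof is in Sec.~5.2. Our $H^0$ is the matrix $\hat G^0$ of \cite{LAJ},
as it is used in Lemma 5.2(iii) there. Theorem 3.4 of \cite{LAJ} asserts the
same conclusion without the restriction $t+1\equiv r$ in $\mathbf B.3$. The
restriction cannot simply be omitted.

\begin{example}\label{ex:phase}
Take $m=2$ and $\tau_M=\tau_0=3$. Let $G^0(t)=G^2(t)=0$,
$G^1(t)=\frac12I_2$, and
\[
G^3(t)=\tfrac14\mathbf 1\mathbf 1^\top\quad(t\text{ even}),\qquad
G^3(t)=\tfrac12I_2\quad(t\text{ odd}).
\]
Then $\mathbf A$, $\mathbf B.1$ and $\mathbf B.2$ hold with $q=4$, $K=1$ and
$d_1=P=2$. All entries of $H^0(n+1)+H^0(n+2)$ are at least $\frac14$, so the
unrestricted connectivity condition holds too. But
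$x^{t+1}=\frac12(x^{t-1}+x^{t-3})$ for odd $t$. If $x^{-2}=x^0=(0,1)^\top$,
then $x^t=(0,1)^\top$ at all even times, and the agents do not synchronize.
\end{example}

\subsection{Networks without self-links}
In \cite{LAJ}, Theorem~\ref{main} is derived from a criterion for undelayed
systems that assumes no self-links \cite[Theorem 3.1]{LAJ}. It asks only that
the $\delta$-graph of $\E\{G(n+L)\cdots G(n+1)\mid\F^n\}$ be aperiodic and
have a spanning tree. We do not use this criterion, and it does not hold in
that generality.

\begin{example}\label{ex:noself}
Define stochastic matrices by $Ux=(x_1,x_1,x_2)^\top$ and
$Vx=(x_1,x_3,x_1)^\top$. The graph of each has vertex $1$ as a root with a
self-link, and $U^2x=V^2x=x_1\mathbf 1$. Hence the sequence $U,V,U,V,\dots$
meets the criterion with $L=\delta=1$. Yet the solution starting at
$(0,1,0)^\top$ alternates forever between this vector and $(0,0,1)^\top$.
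\end{example}

\section{Applications}

Let the matrices $G^\tau(t)$ be fixed measurable functions of the state
$\sigma^t$ of a homogeneous Markov chain, and let $\{\F^t\}$ be its natural
filtration. The chain is \emph{uniformly ergodic} if its $k$-step transition
laws converge to a law $\pi$ in total variation, uniformly in the starting
state. An i.i.d.\ sequence with law $\pi$ is a special case. The next result
recovers the corollaries in \cite[Sec.~4]{LAJ}.

\begin{corollary}
Assume $\mathbf A$, and let the chain be uniformly ergodic.
\begin{enumerate}
\item[(i)] If $G^0_{ii}(t)\ge\mu>0$ for all $i,t$, and the $\delta$-graph of
$\E_\pi G$ has a spanning tree for some $\delta>0$, then (\ref{sys}) reaches
consensus.
\item[(ii)] If $\mathbf B.1$ and $\mathbf B.2$ hold, and the $\delta$-graph
of $\E_\pi H^0$ is strongly connected for some $\delta>0$, then (\ref{sys})
synchronizes to a $P$-periodic trajectory.
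\end{enumerate}
\end{corollary}

\begin{proof}
In (ii), decrease $\delta$ so that it also serves in $\mathbf B.2$. By
uniform ergodicity there is $k_0$ such that, for all $n$ and all $k\ge k_0$,
the matrices $\E\{G(n+k)\mid\F^n\}$ and $\E\{H^0(n+k)\mid\F^n\}$ lie
entrywise within $\delta/2$ of $\E_\pi G$ and $\E_\pi H^0$. The times
$n+k_0,\dots,n+k_0+q$ meet every residue class modulo $q$. With $\delta/2$ in
place of $\delta$, apply Theorem~\ref{main} with $L=k_0$ for (i), and
Theorem~\ref{periodic} with $L=k_0+q$ for (ii).
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}
Take deterministic initial data, so that $x^t$ is bounded and
$\F^t$-measurable. Fix $s\in\mathbb N$, write $J(s)=[a,b]$, and set
\[
u_i^t=x_i^t-a,\qquad v_i^t=b-x_i^t .
\]
Both $u$ and $v$ solve (\ref{sys}) and are nonnegative for $t\ge s-\tau_M$,
and $u_i^t+v_i^t=D(s)$. Note that $\mu\le1$.

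\medskip
\emph{Step 1: one window.}
Let $t\ge s$. Keeping only the instantaneous self-link in (\ref{sys}) gives
$u_i^{t'}\ge\mu^{t'-t}u_i^t$ for $t'\ge t$. For $t+\tau_M<k<t+T$ and any
$i,j$, two uses of this bound give
\[
u_i^{t+T}\ge\mu^{t+T-k-1}u_i^{k+1}
\ge\mu^{t+T-k-1}\sum_{\tau}G^\tau_{ij}(k)\,u_j^{k-\tau}
\ge\mu^TG_{ij}(k)\,u_j^t .
\]
Let $W(t)$ be the average of $G(k)$ over these $L$ values of $k$. Its entries
lie in $[0,1]$, and
\begin{equation}\label{window}
u_i^{t+T}\ge\mu^T\max\big\{u_i^t,\;W_{ij}(t)\,u_j^t\big\}
\qquad\text{for all }i,j.
\end{equation}
The same bounds hold for $v$.

\medskip
\emph{Step 2: counting along a sample path.}
Put $t_\ell=s+\ell T$ and $\eps_0=D(s)/2$, and define recursively
\[
A_\ell=\{i:u_i^{t_\ell}<\eps_\ell\},\qquad
B_\ell=\{i:v_i^{t_\ell}<\eps_\ell\},\qquad
\eps_{\ell+1}=\mu^TZ_\ell\,\eps_\ell .
\]
Here $Z_\ell=1$ if $A_\ell$ or $B_\ell$ is empty. Otherwise $Z_\ell$ is the
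maximum of $W_{ij}(t_\ell)$ over the pairs $(i,j)$ that enter $A_\ell$ or
enter $B_\ell$; the value $0$ is allowed. Since $\eps_\ell\le D(s)/2$, the
two sets are disjoint, so such pairs exist.

If $i\notin A_\ell$, then (\ref{window}) gives
$u_i^{t_{\ell+1}}\ge\mu^T\eps_\ell\ge\eps_{\ell+1}$. Hence
$A_{\ell+1}\subseteq A_\ell$, and likewise $B_{\ell+1}\subseteq B_\ell$.
Suppose that $A_\ell$ and $B_\ell$ are nonempty, and let $(i,j)$ attain the
maximum. If it enters $A_\ell$, then $u_j^{t_\ell}\ge\eps_\ell$, so
(\ref{window}) gives
\[
u_i^{t_{\ell+1}}\ge\mu^TZ_\ell\,\eps_\ell=\eps_{\ell+1},
\]
and $i\in A_\ell\setminus A_{\ell+1}$. The case of $B_\ell$ is symmetric.

Thus $|A_\ell|+|B_\ell|$ starts at no more than $m$ and drops at each step as
long as both sets are nonempty. It follows that $A_{m-1}$ or $B_{m-1}$ is
empty. In the first case $u_i^t\ge\mu^T\eps_{m-1}$ for all $i$ and all
$t_{m-1}\le t\le t_m$, and in the second case the same holds for $v$. As
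$T>\tau_M$, in both cases
\begin{equation}\label{shrink}
D(t_m)\le D(s)-\mu^T\eps_{m-1}.
\end{equation}

\medskip
\emph{Step 3: taking expectations.}
By induction, $\eps_\ell$, $A_\ell$ and $B_\ell$ are
$\F^{t_\ell}$-measurable. Let $n=t_\ell+\tau_M$, so that the matrix
(\ref{hyp}) is $L\,\E\{W(t_\ell)\mid\F^n\}$. For each fixed pair $(i,j)$, the
event that both sets are nonempty and $(i,j)$ enters one of them belongs to
$\F^n$. On this event $Z_\ell\ge W_{ij}(t_\ell)$, and so, almost surely on it,
\[
\E\{Z_\ell\mid\F^n\}\ge\E\{W_{ij}(t_\ell)\mid\F^n\}.
\]
If both sets are nonempty, the right side is at least $\delta/L$ for some
entering pair. Indeed, a root of the $\delta$-graph of (\ref{hyp}) lies
outside one of the two disjoint sets, and a path from the root to that set
has a link from a vertex $j$ outside it to a vertex $i$ inside it. If one of
the sets is empty, then $Z_\ell=1$. Here $1\ge\delta/L$ whenever $m\ge2$,
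since the entries of (\ref{hyp}) are at most $L$. Therefore, for
$0\le\ell\le m-2$,
\[
\E\eps_{\ell+1}
=\mu^T\,\E\big\{\eps_\ell\,\E\{Z_\ell\mid\F^n\}\big\}
\ge\mu^T(\delta/L)\,\E\eps_\ell .
\]
Hence $\mu^T\E\eps_{m-1}\ge\kappa\,\E D(s)$, and (\ref{shrink}) yields
(\ref{rate}). Since $D(t)$ is nonincreasing and nonnegative, (\ref{rate})
shows that its limit has mean zero. So $D(t)\to0$ almost surely, and
consensus follows by Sec.~2.3. \qed

\subsection{Proof of Theorem \ref{periodic}}
We let each agent store its latest value from each residue class of time.
Storing latest values is a familiar device in asynchronous computation
\cite{BT}, and it is used in \cite{LLJC} to remove self-delays.

Put $x^t=0$ for $t<-\tau_M$. For $r\in\mathbb Z_q$, let
$z^t_{i,r}=x_i^{t'}$, where $t'$ is the largest integer with $t'\le t$ and
$t'\equiv r$. Then, for $t\ge0$,
\[
z^{t+1}_{i,r}=
\begin{cases}
z^t_{i,r}, & t+1\not\equiv r,\\[2pt]
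\sum_{\tau,j}G^\tau_{ij}(t)\,z^{t-\tau}_{j,\,r-\tau-1}, & t+1\equiv r.
\end{cases}
\]
In the second line, the term with $\tau=\tau_0$ and $j=i$ contains
$z^{t-\tau_0}_{i,r}=x_i^{t+1-q}=z^t_{i,r}$, so we may write it as an
instantaneous self-link. By $\mathbf B.1$ we obtain a system of the form
(\ref{sys}) on the agents $(i,r)$ that satisfies $\mathbf A$ and has
instantaneous self-weights at least $\mu$. By $\mathbf B.2$ it splits into
$P$ closed subsystems, one for each value of $r$ modulo $P$. When
$t+1\equiv r$, the total weight from $(j,r-d)$ to $(i,r)$ is $H^d_{ij}(t)$.

Increasing $L$ preserves $\mathbf B.3$, so assume $L\ge q$. Fix $n$ and a
subsystem, and consider the $(\delta/m^2)$-graph of its matrix (\ref{hyp}).
The following statements hold almost surely. By $\mathbf B.3$, each layer
$\{(i,r):1\le i\le m\}$ is strongly connected. Given $r$, choose $t$ with
$n<t\le n+L$ and $t+1\equiv r$. By $\mathbf B.2$ and the tower property, the
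entries of $\E\{H^{d_k}(t)\mid\F^n\}$ have sum at least $\delta$, so one of
them is at least $\delta/m^2$. Hence, for each $k$, there is a link from
layer $r-d_k$ to layer $r$. Nonnegative integer combinations of the $d_k$
give all multiples of $P$ in $\mathbb Z_q$, so the graph of the subsystem is
strongly connected.

By Theorem~\ref{main}, each subsystem reaches consensus. Thus
$z^t_{i,r}\to\alpha_r$, where $\alpha_r$ depends only on $r$ modulo $P$.
Since $x_i^t=z^t_{i,r}$ for $r\equiv t$, the theorem follows. \qed

\section{Conclusions}

The consensus theorem of Lu, Atay and Jost follows from one inequality for
nonnegative solutions, a count of the agents near the two extreme values, and
the tower property. The delays affect only the length of a window, and the
random weights affect only the threshold used in the count. The same theorem
gives periodic synchronization for delayed self-links under
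$\mathbf B.1$--$\mathbf B.3$, where connectivity is required in each residue
class of time.

\end{document}
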